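# Depth-Limited Search Is Minimax Optimal for Actual Causation under Random Equations, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often an efficient algorithm can decide actual causation, in the original sense of Halpern and Pearl, when the entries of the structural equations are independent and identically distributed. The domain size and the number of parents are bounded, and the causal network is otherwise arbitrary. Unless NP = RP, the best guarantee over all networks is the one approached by exhaustively searching a bounded neighborhood of the effect. For binary variables, the optimal failure probability is the survival probability of an explicit branching process, which yields a sharp threshold for tractability. With uniformly random equations, hardness holds for every domain size as soon as two parents are allowed. It also holds for the updated definition, and for parts of causes under the modified definition.

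## Introduction

Deciding whether one event caused another under the definition of (Halpern & Pearl 2001) is $\Sigma_2^P$-complete, and NP-complete for binary variables (Eiter & Lukasiewicz 2002). The later versions of the definition are also intractable (Aleksandrowicz et al. 2014; Halpern 2015), and the original remains hard on fault trees (Caltais, Lopuhaä-Zwakenberg, & Stoelinga 2026). Polynomial algorithms are known for narrow networks with bounded domains (Eiter & Lukasiewicz 2006).

These hardness proofs all choose the structural equations. The search algorithms of (Hopkins 2002b), in contrast, were tested on equations drawn at random, and random models still serve as benchmarks (Woydt et al. 2026). One may therefore hope that some strategy works on every network for all but a few contrived choices of equations. We know of no earlier result on this question.

We answer it for a fixed domain size $D\ge2$, a fixed bound $L\ge2$ on the number of parents, and table entries drawn independently from a fixed positive rational distribution. Algorithms must answer correctly or say "don't know," and are judged on their worst network. The lower bounds on algorithms assume NP ≠ RP.

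1. Searching to depth $r$ from the effect takes linear time for fixed $r$, and its failure probability is at most a number $\theta_r$ that decreases to a constant $\theta$. No polynomial-time algorithm does better than $\theta$ (Thm. 8).
2. For $D=2$ we determine $\theta$ exactly (Thm. 17). With two parents and fair coins, $\theta=2/3$. With two parents and coins of bias $p$, we have $\theta=0$ exactly when $p(1-p)\le(3-\sqrt5)/4$.
3. For uniform tables, the failure probability is bounded away from zero for all $D$ and $L$, also under the updated definition and for parts of causes under the modified one (Thm. 20). For $D=L=3$, the values in Hopkins' comparison of algorithms, it exceeds $0.95$.

The lower bounds encode a formula in the network alone. A computational threshold that coincides with a phase transition on trees is familiar from approximate counting (Weitz 2006; Sly 2010). Hardness for partly random instances has been studied for graph coloring (David & Feige 2016). Ideas borrowed in the proofs are credited where they are used.

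## Formal Description of the Problem

Fix $D\ge2$, $L\ge2$, and a distribution $\pi$ on $\{0,\dots,D-1\}$ with positive rational probabilities. Constants may depend on these choices.

A *network* is a directed acyclic graph of variables, each with at most $L$ parents. A *causal world* $M$ gives each variable $V$ a table $F_V$ that maps the values of its parents to a value in $\{0,\dots,D-1\}$. The exogenous context is absorbed into the tables, so a root has a table with one entry. A table may happen to ignore a parent.

An *intervention* $\mathbf w$ fixes the values of some variables. The others obey their tables, and $Y_{\mathbf w}$ is the resulting value of $Y$. The *actual values* are those under the empty intervention. Fixing a variable at the value it would have taken anyway changes nothing.

**Definition 1** (Halpern & Pearl 2001) *Let $x,y$ be the actual values of distinct variables $X,Y$. Then $X=x$ is an* actual cause *of $Y=y$, written $X\propto Y$, if there are a value $x'$ and an intervention $\mathbf w$ on variables other than $X$ such that:*

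*(a) $Y_{x'\mathbf w}\ne y$.*

*(b) $Y_{x\mathbf w\mathbf z}=y$ for every $\mathbf z$ that fixes further variables, possibly none, at their actual values.*

We call $(\mathbf w,x')$ a *witness*, and say for short that $X$ is a cause of $Y$.

**Definition 2** *The* random world *on a network draws every table entry independently from $\pi$. An algorithm, possibly randomized, is* sound *if it always returns either the correct verdict on $X\propto Y$ or "don't know." Its* failure rate *is the supremum, over networks and pairs $X,Y$, of the probability of "don't know" in the random world. For an algorithm that always gives a verdict, the* error rate *is the corresponding supremum of the probability of a wrong verdict.*

With $\pi$ uniform, this is the way tables are generated in (Hopkins 2002b).

From now on we rename the values of each variable by subtracting its actual value modulo $D$. All actual values are then $0$, and $F_V(\mathbf 0)=0$. Put $q=1-\sum_v\pi_v^2$ and $\rho=\min_v\pi_v$.

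**Proposition 3** *The renamed tables are independent. Each is distributed as a table of independent $\pi$-entries, with its entry at $\mathbf 0$ subtracted throughout. Hence:*

*(a) Its distribution is unchanged by permuting the arguments, or the nonzero values of any argument.*

*(b) Two distinct entries differ with probability $q$.*

*(c) Each entry other than $F(\mathbf 0)$ takes any prescribed value with probability at least $\rho$. Every table with $F(\mathbf 0)=0$ has positive probability.*

**Proof** Condition on the tables preceding $V$ in a topological order. This determines the actual values of the parents of $V$, and renaming their values only permutes the independent entries of $F_V$. Renaming the values of $V$ subtracts the entry at $\mathbf 0$. The three properties follow. ∎

**Definition 4** *Single out a parent of $V$, and write the table of $V$ as $F(a,\mathbf c)$, where $a$ is the value of that parent. For $a\neq0$, the edge from that parent is:*

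- open at $a$ *if $F(0,\mathbf c)=0\ne F(a,\mathbf c)$ for some $\mathbf c$;*
- shielded at $a$ *if either $F(a,\mathbf 0)\ne0$, or $F(0,\cdot)$ is identically zero and $F(a,\cdot)$ is not.*

Shielded edges are open. Let $q_\ell$ be the probability that a given edge into a variable with $\ell$ parents is shielded at a given nonzero value. By Prop. 3,
$$q_1=q,\qquad q_\ell>q\quad\text{for }\ell\ge2.$$

**Example** Let $D=L=2$, with $\pi$ uniform. A variable with parents $A,B$ has eight equally likely tables. The edge from $A$ is open, and also shielded, in five of them: the four with $F(1,0)=1$, and $A\wedge B$. Thus $q_2=5/8$, whereas $q=1/2$.

## Depth-Limited Approach

Call an intervention *safe* if it gives $Y=0$ whichever further variables are set to $0$.

**Proposition 5** *$X\propto Y$ iff there are $\mathbf w$ and $a$ such that $\mathbf w\cup\{X=0\}$ is safe and $\mathbf w\cup\{X=a\}$ is not.*

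**Proof** A witness has this property. Conversely, add to $\mathbf w$ the zeros that make $\mathbf w\cup\{X=a\}$ give $Y\ne0$. Adding zeros preserves safety, so the result is a witness. ∎

For a set $\mathbf B$ of variables other than $Y$, let $M^{\mathbf B}$ be the world in which the members of $\mathbf B$ become roots with value $0$. The next lemma adapts the idea behind the theorem that causes are singletons (Eiter & Lukasiewicz 2002; Hopkins 2002a).

**Lemma 6** *(a) If $X\propto Y$ in $M^{\mathbf B}$, then $X\propto Y$ in $M$.*

*(b) If $X\propto Y$ in $M$, then in $M^{\mathbf B}$ either $X\propto Y$, or $V\propto Y$ for some $V\in\mathbf B$ whose table in $M$ is not identically zero.*

**Proof** The two worlds agree under every intervention that fixes all of $\mathbf B$. For (a), extend the witness by setting to $0$ the members of $\mathbf B\setminus\{X\}$ that it does not already fix.

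For (b), take a witness $(\mathbf w,x')$ in $M$, and let $b$ be the solution under $x'\mathbf w$. Let $\mathbf B'$ consist of the members of $\mathbf B\cup\{X\}$ not fixed by $\mathbf w$, and let $V_1,\dots,V_m$ be those with nonzero values in $b$. Define the intervention $\mathbf i_j$ to extend $\mathbf w$ by fixing $V_1,\dots,V_j$ as in $b$, and the rest of $\mathbf B'$ at $0$.

The intervention $\mathbf i_0$ is safe, since it extends $\mathbf w\cup\{X=0\}$ by zeros. The intervention $\mathbf i_m$ is not, since its solution is $b$. So for some $j$, $\mathbf i_{j-1}$ is safe and $\mathbf i_j$ is not. Both fix all of $\mathbf B$, and Prop. 5 gives $V_j\propto Y$ in $M^{\mathbf B}$. If $V_j\ne X$, then $V_j$ obtained a nonzero value from its table in $b$. ∎

The *depth* of a variable is the length of a shortest directed path from it to $Y$, and is infinite if there is none. For $r\ge1$, let $M_r$ be the world on the variables of depth at most $r$, with those of depth exactly $r$ made into roots with value $0$. It has fewer than $2L^r$ variables. Let $\mathbf C_r$ be the set of variables of depth $r$ that are causes of $Y$ in $M_r$.

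```
Algorithm DL(World M, Cause X, Effect Y, Depth r):
1. Compute the actual values and construct M_r.
2. Find all causes of Y in M_r by exhaustive search.
3. If one of them has depth r, return "don't know".
4. Otherwise return true if X is among them, and false if not.
```

For fixed $r$, DL runs in linear time. Part (a) of the next theorem shows that it is sound.

**Theorem 7** *(a) If $\mathbf C_r$ is empty, then $Y$ has the same causes in $M$ as in $M_r$.*

*(b) If $\mathbf C_{r+1}$ is nonempty, then some member of $\mathbf C_r$ has a table in $M$ that is not identically zero.*

**Proof** Let $\mathbf B$ be the set of variables of depth $r$. Depth falls by at most one along an edge, so every path to $Y$ from a deeper variable enters $\mathbf B$. The deeper variables therefore cannot affect $Y$ in $M^{\mathbf B}$, and $Y$ has the same causes in $M^{\mathbf B}$ as in $M_r$. Part (a) now follows from Lem. 6. For (b), apply Lem. 6(b) to $M_{r+1}$, the same set $\mathbf B$, and any $X\in\mathbf C_{r+1}$. ∎

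Let $\theta_r$ be the maximum of $\Pr[\mathbf C_r\ne\emptyset]$ over networks and effects. The maximum exists because only finitely many networks can underlie $M_r$. By Thm. 7(b) the sequence $\theta_r$ is nonincreasing, and we define
$$\theta=\lim_{r\to\infty}\theta_r .$$

Thus DL has failure rate at most $\theta_r$. Replacing "don't know" by a coin toss gives error rate at most $\theta_r/2$. Our main result is that the limiting guarantees cannot be improved.

**Theorem 8** *Unless NP = RP, every sound polynomial-time algorithm has failure rate at least $\theta$, and every polynomial-time algorithm that always gives a verdict has error rate at least $\theta/2$.*

## Algorithm-Independent Limits

To prove Thm. 8, we turn the networks on which DL fails into devices that carry a causal signal through random tables. We then use those devices to encode a formula. The stronger, "secure" form of transmission defined here is needed only for the later definitions of cause.

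**Definition 9** *Let $\mathbf P$ be a set of variables, let $E\notin\mathbf P$ and $V\in\mathbf P$, and let $a,v\ne0$. Then $\mathbf P$* transmits *$E=a$ to $V=v$ if there is an intervention $\mathbf w$ within $\mathbf P\setminus\{V\}$ such that, with all variables outside $\mathbf P\cup\{E\}$ held at $0$:*

*(T1) $\mathbf w\cup\{E=a\}$ gives $V=v$.*

*(T2) $\mathbf w\cup\{E=0\}$ gives $V=0$, whichever further variables are set to $0$.*

*The transmission is* secure *if, in addition:*

*(T3) $V=0$ under every intervention that sets $E=0$ and that, within $\mathbf P$, assigns nonzero values only to variables that $\mathbf w$ sets to nonzero values. Here the variables outside $\mathbf P\cup\{E\}$ may be set arbitrarily.*

Both properties depend only on the tables of $\mathbf P$. Both persist when variables other than $E$ are added to $\mathbf P$, since we may extend $\mathbf w$ by zeros. Transmission implies $E\propto V$.

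**Lemma 10** *Suppose $\mathbf P$ transmits $E=a$ to $V=v$, and $\mathbf P'$, disjoint from $\mathbf P\cup\{E\}$, transmits $V=v$ to $V'=v'$. Suppose no edge goes from $\mathbf P'$ to $\mathbf P$, and every edge from $\mathbf P\cup\{E\}$ to $\mathbf P'$ starts at $V$. Then $\mathbf P\cup\mathbf P'$ transmits $E=a$ to $V'=v'$. If both transmissions are secure, so is the combined one.*

**Proof** Take the union of the two interventions. By the conditions on edges, $\mathbf P$ is unaffected by $\mathbf P'$, and $\mathbf P'$ sees $\mathbf P\cup\{E\}$ only through $V$. Each of (T1)–(T3) follows by applying it first to $\mathbf P$ and then to $\mathbf P'$. ∎

**Definition 11** *A* connector *on a nonempty set $\mathbf I$ of inputs is an acyclic collection of new variables with one designated* output. *Each has at most $L$ parents, taken from the new variables and $\mathbf I$.*

*The connector has* strength *$c$ if, for every $E\in\mathbf I$ and $a\ne0$, it transmits $E=a$ to some nonzero value of its output with probability at least $c$. A constant $c$ is* attainable *if connectors of strength $c$ can be constructed in time polynomial in $|\mathbf I|$.* Secure strength *and* secure attainability *are defined likewise.*

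Our starting point is the *basic connector*: a balanced binary tree with the inputs as leaves, followed by one variable with a single parent. It transmits $E=a$ securely if each table along the path from $E$ satisfies $F(0,\cdot)\equiv0$ and $F(u,\mathbf 0)\ne0$, where $u$ is the value arriving along the path. Each of these events has probability bounded below by a positive constant. The path has length $O(1+\log|\mathbf I|)$, so the secure strength is at least inverse polynomial in $|\mathbf I|$.

**Lemma 12** *For every $m\geq 1$ and $\varepsilon>0$, there is a network with an output and a set of roots, called* ports, *such that with probability at least $\theta-\varepsilon$, at least $m$ ports are causes of the output.*

**Proof** Let $\kappa>0$ be a lower bound on the probability that a table is identically zero. Choose $r\ge1/(\varepsilon\kappa^m)$, and take a network attaining $\theta_r$.

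The set $\mathbf C_j$ is determined by the tables of the variables of depth less than $j$. Condition on those tables. If $1\le|\mathbf C_j|<m$, then with probability at least $\kappa^m$ all members of $\mathbf C_j$ have zero tables, in which case $\mathbf C_{j+1}$ is empty by Thm. 7(b). Hence
$$\kappa^m\Pr[1\le|\mathbf C_j|<m]\le\Pr[\mathbf C_j\ne\emptyset]-\Pr[\mathbf C_{j+1}\ne\emptyset].$$

Summing over $j=1,\dots,r$, we find a $j\le r$ with $\Pr[1\le|\mathbf C_j|<m]\le\varepsilon$. Also $\Pr[\mathbf C_j\ne\emptyset]\ge\theta_r\ge\theta$. Take the network of $M_j$, with the variables of depth $j$ as ports. ∎

We now amplify by repeated composition, in the manner of (Moore & Shannon 1956).

**Lemma 13** *Every $c$ with $0<c<\theta$ is attainable.*

**Proof** Put $\varepsilon=(\theta-c)/2$. Choose $m$ so that $m\rho\theta\ge8$ and $e^{-m\rho\theta/4}\le\varepsilon$, and let $A$ be the fixed network given by Lem. 12.

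From a connector $T$ of strength $\xi$, form a connector $T'$ on the same inputs. Take one copy of $A$, and give each port, as its only parent, the output of a separate copy of $T$. The output of $A$ is the output of $T'$.

Fix $E$ and $a$, and condition on the tables of $A$ other than those of the ports. With probability at least $\theta-\varepsilon$, at least $m$ ports would be causes of the output if the ports were roots. For each such port $V$, choose a witness, with alternative value $v_V$.

Independently for each such port, with probability at least $\xi\rho$, its copy of $T$ transmits $E=a$ and the table of $V$ maps the transmitted value to $v_V$. One success makes $T'$ transmit $E=a$, by Lem. 10. Indeed, when the other copies are held at $0$, the other ports behave as roots. So $T'$ has strength
$$f(\xi)=(\theta-\varepsilon)(1-e^{-m\rho\xi}).$$

Since $\theta-\varepsilon\ge\theta/2$ and $1-e^{-z}\ge\min(z,1)/2$, we have $f(\xi)\ge\min(2\xi,\theta/4)$. Moreover, $f(\theta/4)\ge\theta-2\varepsilon=c$. Starting from the basic connector, $O(1+\log|\mathbf I|)$ rounds therefore suffice. Each round multiplies the size by at most a constant. ∎

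The next lemma is the gap construction of (Kasperski & Zieliński 2009), in the form we need. A *route* in a directed acyclic graph is a path from a source to a sink.

**Lemma 14** *Fix $t$. From a 3-CNF formula $\varphi$, one can construct in polynomial time a directed acyclic graph $H$ whose vertices, called* doors, *each carry one label, called a* lock, *such that:*

*(a) If $\varphi$ is satisfiable, some route has pairwise distinct locks.*

*(b) Otherwise, every route contains $t$ doors with the same lock.*

**Proof** We first construct graphs $H_j$ with families $\mathcal K_j$ of vertex sets. If $\varphi$ is satisfiable, some route will meet each set at most once. Otherwise, every route will meet some set at least $2^j$ times.

The graph $H_1$ has a layer for each clause, a vertex for each occurrence of a literal, and all edges from each layer to the next. The family $\mathcal K_1$ consists of the complementary pairs of occurrences.

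To obtain $H_{j+1}$, replace each vertex of $H_1$ by a copy of $H_j$. For each edge $uv$, join all sinks of the copy at $u$ to all sources of the copy at $v$. A member of $\mathcal K_{j+1}$ is the union, for some $\{u,v\}\in\mathcal K_1$, of a member of $\mathcal K_j$ in the copy at $u$ and a member of $\mathcal K_j$ in the copy at $v$.

In the satisfiable case, follow a route of $H_1$ with no complementary pair, and use the inductively given route in each copy. In the other case, every route crosses both copies of some complementary pair, and meets some set $2^j$ times in each. This proves both properties.

Take a constant $j$ with $2^j\ge t$, and add all singletons to $\mathcal K_j$. Replace each vertex by a path with one door for each set containing it, and label the door by that set. ∎

Say that $X$ is *relevant* to $Y$ if $Y_{x\mathbf w}\ne Y_{x'\mathbf w}$ for some values $x,x'$ of $X$ and some intervention $\mathbf w$. Every cause is relevant.

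The reduction rests on the inequality $q_2>q$. A long chain is exponentially more likely to pass a signal when its side parents are set to suit it than when they are set in advance. We provide enough chains that any one door can be passed, but too few for $t$ doors to be passed under a common setting.

**Theorem 15** *Let $c>0$ be attainable, and fix $0<\varepsilon<1$. From a 3-CNF formula $\varphi$, one can construct in polynomial time a network with a root $X$ and a variable $Y$ such that, in the random world:*

*(a) If $\varphi$ is satisfiable, then with probability at least $c-\varepsilon$, some set transmits $X=1$ to a nonzero value of $Y$. In particular, $X\propto Y$ on this event.*

*(b) If $\varphi$ is unsatisfiable, then $X$ is relevant to $Y$ with probability at most $\varepsilon$.*

*If $c$ is securely attainable, the transmission in (a) can be required to be secure.*

**Proof** Choose a constant $t$ with $D(q/q_2)^t\le1/2$. Let $H$ be the graph of Lem. 14, with $n$ doors, and put
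$$R=\left\lceil \frac{\ln(n/\varepsilon)}{c}\right\rceil,\qquad k=\left\lceil\log_2\frac{(2nRD^2)^t}{\varepsilon}\right\rceil,\qquad N=\lceil Rq_2^{-k}\rceil .$$
Then $k=O(1+\log n)$, so $N$ is polynomial in $n$. The network has the following parts.

1. There is a root $X$, and each lock has its own $k$ roots $S_1,\dots,S_k$.
2. Each door $e$ has $N$ *lanes*. A lane consists of a connector of strength $c$, with output $V_0$, followed by a *chain* $V_1,\dots,V_k$. The parents of $V_i$ are $V_{i-1}$ and the root $S_i$ of the lock of $e$.
3. If $e$ is a source, the only input of its connectors is $X$. Otherwise, their inputs are the ends $V_k$ of all lanes of all doors with an edge to $e$.
4. The variable $Y$ is the output of one more connector of strength $c$, whose inputs are the ends of all lanes of all sinks.

The network has polynomial size, and each variable has at most $L$ parents.

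For (a), fix a shortest route $e_1,\dots,e_s$ with distinct locks. No edge of $H$ joins nonconsecutive doors of this route. We select one lane at each door in turn.

Suppose the signal has reached $E=a$, where $E$ is the end of the last selected lane, or initially $X=1$. Call a lane of the next door *successful* if its connector transmits $E=a$, and each edge $V_{i-1}\to V_i$ is shielded at the value that reaches it.

For such an edge, $\{V_i,S_i\}$ transmits that value $u$ securely. If $F_{V_i}(u,0)\neq0$, we set $S_i=0$, and (T3) holds because $S_i$ is a root. Otherwise we give $S_i$ a value that makes $V_i$ nonzero, and (T3) holds because $F_{V_i}(0,\cdot)\equiv0$.

Given the tables examined so far, the $N$ lanes succeed independently, each with probability at least $cq_2^k$. All fail with probability at most $e^{-cR}\le\varepsilon/n$. So with probability at least $c-\varepsilon$, we can select a successful lane at every door and the final connector also transmits.

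Now apply Lem. 10 repeatedly. Its conditions on edges hold because the selected lanes use distinct locks, and because each selected connector has exactly one input among $X$ and the previously selected variables. This proves (a), including the secure version.

For (b), say that a chain *passes* a setting $\sigma$ of its lock's roots if, under $\sigma$, its tables compose to a nonconstant map from $V_0$ to $V_k$. Fix $\sigma$ and two distinct values of $V_0$. At each step of the chain, the two values remain distinct with probability $q$, by Prop. 3(b). So the chain passes $\sigma$ with probability at most $D^2q^k$. These events are independent for different chains.

Suppose $X$ is relevant to $Y$, and compare the two solutions that show this. Every variable other than $X$ on which they differ obeys its table, and has a parent on which they differ. Hence they differ all along a directed path from $X$ to $Y$. This path traverses a whole chain at each door of some route.

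The roots of the locks have the same values in both solutions. By Lem. 14(b), there are therefore $t$ distinct chains with a common lock that pass a common setting. There are $nN$ chains and $D^k$ settings, and $N\le2Rq_2^{-k}$. The probability of this event is thus at most
$$(nN)^tD^k(D^2q^k)^t\le(2nRD^2)^t\left(D(q/q_2)^t\right)^k\le\varepsilon.\qquad∎$$

**Proof of Theorem 8** We may assume $\theta>0$. For a small constant $\varepsilon$, apply Lem. 13 and Thm. 15 with $c=\theta-\varepsilon$. Given $\varphi$, construct the network, sample its tables, and run the algorithm.

Suppose the algorithm is sound, with failure rate at most $\theta-4\varepsilon$. It returns true with probability at least $2\varepsilon$ if $\varphi$ is satisfiable, and at most $\varepsilon$ otherwise. If instead it has error rate at most $\theta/2-2\varepsilon$, the two bounds are $\theta/2$ and $\theta/2-\varepsilon$.

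In either case, independent repetitions decide satisfiability with bounded error. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP (Ko 1982). ∎

## Restricted Forms

We now bound $\theta$ from below in general, and determine it for binary variables.

For a random table with $L$ parents, let $K_{\rm op}$ be the number of incoming edges that are open at $1$, and $K_{\rm sh}$ the number that are shielded at $1$. Let $\theta_{\rm op}$ and $\theta_{\rm sh}$ be the survival probabilities of the Galton–Watson processes with these offspring distributions. Then $\theta_{\rm op}\ge\theta_{\rm sh}$.

We use two standard facts about a process with offspring $K$ and $\Pr[K=0]>0$ (Athreya & Ney 1972). It survives with positive probability iff $\mathbb E K>1$. The iterates $g^h(\xi)$ of $g(\xi)=1-\mathbb E(1-\xi)^K$ converge to the survival probability for every $\xi\in(0,1]$. We write $g_{\rm op}$ and $g_{\rm sh}$ for the two maps.

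**Lemma 16** *Consider a complete $L$-ary tree of depth $h$, directed toward its output, with random tables at its inner vertices. Suppose each leaf is* lit *with probability at least $\xi$, and then carries a nonzero value, independently of the other leaves and of the inner tables.*

*Light an inner vertex if the edge from some lit parent is open at that parent's value $a$, and give it a nonzero value $F(a,\mathbf c)$ supplied by Def. 4. Then the output is lit with probability at least $g_{\rm op}^h(\xi)$. The same holds for shielded edges and $g_{\rm sh}$.*

**Proof** Condition on the subtrees below a vertex, and give its unlit parents the value $1$. By Prop. 3(a), the distribution of the set of edges open at the parents' values does not depend on those values. The parents are lit independently. If each is lit with probability at least $\zeta$, the vertex is therefore lit with probability at least $g_{\rm op}(\zeta)$. Induct on the depth. The shielded case is identical. ∎

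**Theorem 17** *For every $D$, $\theta\ge\theta_{\rm op}$. For $D=2$, $\theta=\theta_{\rm op}$. In that case, with $\tau=\pi_0\pi_1$, we have $\theta>0$ iff*
$$\lambda:=L\left[1-(1-2\tau)(1-\tau)^{2^{L-1}-1}\right]>1 .$$

**Proof** In the complete $L$-ary tree of depth $r$, light all leaves with value $1$. If the output is lit, there is a lit path to it from a leaf. Fixing the other parents along this path at the corresponding values $\mathbf c$ gives a witness that the leaf is a cause. Hence $\theta_r\ge g_{\rm op}^r(1)$, and $\theta\ge\theta_{\rm op}$.

Now let $D=2$. We claim that every cause $X$ has a path of open edges to $Y$. The argument is related to the simplification of the definition for binary models in (Eiter & Lukasiewicz 2002).

Take a witness $(\mathbf w,1)$, and let $b$ be the solution under $\mathbf w\cup\{X=1\}$. Let $b'$ be the solution under $\mathbf w\cup\{X=0\}$ when every further variable that is $0$ in $b$ is also fixed at $0$. Then $b'\le b$ coordinatewise, and $b'(Y)<b(Y)$.

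If $V\ne X$ and $b'(V)<b(V)$, then $V$ obeys its table in both solutions. Raising its parents from $b'$ to $b$ one at a time, we find an open edge from a parent $U$ with $b'(U)<b(U)$. Following such edges backward from $Y$ must end at $X$. This proves the claim.

Consequently, if $\mathbf C_r\ne\emptyset$, then more than $r$ variables can be reached backward from $Y$ along open edges, counting $Y$ itself. Explore these variables, revealing each table when its variable is first processed. The number of open edges revealed at each step is stochastically at most $K_{\rm op}$. Indeed, a table with fewer than $L$ parents is distributed as an $L$-ary table with some arguments fixed at $0$, and fixing arguments creates no open edge.

So $\theta_r$ is at most the probability that the branching process has more than $r$ individuals in total. This probability tends to $\theta_{\rm op}$.

It remains to compute $\mathbb E K_{\rm op}$. Return to the original names of the values, and suppose a variable has actual value $v$. The actual setting of the other parents fails to open a given edge with probability $\pi_v$. Each of the other $2^{L-1}-1$ settings fails independently with probability $1-\tau$. Since $\sum_v\pi_v^2=1-2\tau$, we obtain $\mathbb E K_{\rm op}=\lambda$. ∎

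For binary worlds this is a sharp threshold. If $\lambda\le1$, run DL at depth $\max(1,\lfloor\log_L\log_2 n\rfloor)$ on networks of $n$ variables. This takes polynomial time, and its failure probability tends to $0$ uniformly over networks. If $\lambda>1$, no sound polynomial-time algorithm has that property unless NP = RP. The finitely many small networks could be handled by exhaustive search, so Thm. 8 applies.

**Example** Let $D=L=2$. For uniform $\pi$, the variable $K_{\rm op}$ equals $0,1,2$ with probabilities $1/8,1/2,3/8$. The extinction probability is the smaller root of $z=1/8+z/2+3z^2/8$, namely $1/3$. So $\theta=2/3$.

For general $\pi$ we have $\lambda=2\tau(3-2\tau)$. The hard range is $\tau>(3-\sqrt5)/4$, or approximately $0.257<\pi_1<0.743$.

The classical condition for perturbations to spread in a random Boolean network is $2L\tau>1$ (Derrida & Pomeau 1986). Since $\lambda>2L\tau$, actual causation becomes hard strictly before that point.

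## Other Definitions of Cause

The *updated* definition (Halpern & Pearl 2005) requires Def. 1(b) to hold also when any part of $\mathbf w$ is omitted.

Under the *modified* definition (Halpern 2015), a cause is a minimal set $\mathbf X$ of variables, at their actual values, with the following property: some setting of $\mathbf X$, with some other variables held at their actual values, changes $Y$. Each member of $\mathbf X$ is *part of a cause*.

Secure transmission handles both definitions. To attain it, we weaken a connector enough to suppress stray signals, but not enough to suppress a signal that uses shielded edges.

**Lemma 18** *Every $c$ with $0<c<\theta_{\rm sh}$ is securely attainable.*

**Proof** Fix an input $E$ and a value $a\neq0$. The construction will not depend on them. For a connector $T$, let $\Lambda(T)$ be the set of nonzero values its output can take when $E=0$, the other inputs are arbitrary, and any variables of $T$ are set to $0$. Call $T$ *quiet* if $\Lambda(T)$ is empty. A connector that transmits securely is quiet.

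Let $T'$ consist of a new output whose parents are the outputs of $\ell$ separate copies of $T$. If all copies are quiet, so is $T'$. We also have:

(∗) *If all copies are quiet, one transmits $E=a$ securely to a value $v$, and its edge is shielded at $v$, then $T'$ transmits $E=a$ securely.*

To see this, suppose first that $F(v,\mathbf 0)\ne0$. Extend the intervention by fixing the other parents at $0$. Their copies are quiet, so all parents are $0$ under the interventions in (T3). Otherwise $F(0,\cdot)\equiv0$. Fix the other parents at any $\mathbf c$ with $F(v,\mathbf c)\ne0$. Then (T3) holds regardless of their values.

Since $\theta_{\rm sh}>0$, we have $Lq_L>1$. Also $q_L>q$. So we may fix a rational $\delta\in(0,1/2)$ with
$$\beta:=Lq_L(1-2\delta)^{L-1}>\alpha:=\max\{1,\;Lq(1+\delta)^{L-1}\}.$$

We maintain a lower bound $\xi$ on the secure strength and an upper bound $\eta$ on $\mathbb E|\Lambda|$. Every member of $\Lambda(T')$ is the image of a nonzero tuple in $\prod_i(\Lambda(T_i)\cup\{0\})$, where the $T_i$ are the copies. By independence,
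$$\mathbb E|\Lambda(T')|\le q\left((1+\eta)^\ell-1\right).$$

We use two kinds of steps.

- If $\max(\xi,\eta)>\delta$, take $\ell=1$. The new bounds are $(q\xi,q\eta)$.
- Otherwise take $\ell=L$. Let $u\ge1-\delta$ be the probability that $T$ is quiet. By (∗), $T'$ transmits securely with probability at least $q_L\left(u^L-(u-\xi)^L\right)\ge\beta\xi$. The new bounds are $(\beta\xi,\alpha\eta)$.

Start from the basic connector, with $\eta=D$ and $\xi$ inverse polynomial. The quantity $\max(\xi,\eta)$ never falls below $q\delta$. Steps of the first kind preserve $\xi/\eta$, and only boundedly many occur in a row. Steps of the second kind multiply $\xi/\eta$ by $\beta/\alpha>1$.

So for any fixed $\varepsilon'\in(0,1)$, after $O(1+\log|\mathbf I|)$ steps we have $\eta\le\varepsilon'\xi$. At that point $\xi\ge q\delta$ and $\eta\le\varepsilon'$.

Finally, choose constants $h$ and $\varepsilon'$ with $g_{\rm sh}^h(q\delta)-L^h\varepsilon'\ge c$. Place separate copies of this connector at the leaves of a complete $L$-ary tree of depth $h$, and light those that transmit securely. By Lem. 16, the output is lit through shielded edges with probability at least $g_{\rm sh}^h(q\delta)$. All copies are quiet, except with probability at most $L^h\varepsilon'$. When both events occur, repeated use of (∗) gives a secure transmission. The total size is polynomial. ∎

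**Lemma 19** *Let $X$ be a root. Each of the statements "$X$ is a cause of $Y$ under the updated definition" and "$X$ is part of a cause of $Y$ under the modified definition" has the following properties:*

*(a) It holds if some set securely transmits $X=1$ to a nonzero value of $Y$.*

*(b) It implies that $X$ is relevant to $Y$.*

**Proof** For (a), take the intervention of the transmission, and extend it by zeros to all variables other than $X$ outside the transmitting set. Conditions (T1) and (T3) make it a witness under the updated definition.

Let $\mathbf A$ be the set of variables to which it assigns nonzero values. By (T1), $\mathbf A\cup\{X\}$ has the property in the modified definition. No subset of $\mathbf A$ has that property, by (T3) and because the root $X$ stays at $0$. So a minimal subset of $\mathbf A\cup\{X\}$ with the property contains $X$.

Part (b) is immediate for the updated definition. For the modified definition, take an intervention that establishes a cause containing $X$, and remove its setting of $X$. The root $X$ returns to $0$, and by minimality so does $Y$. Hence $X$ is relevant. ∎

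**Theorem 20** *Consider deciding whether $X$ is a cause of $Y$ under the original or the updated definition, or part of a cause under the modified definition. Unless NP = RP, polynomial-time algorithms for each of these problems have failure rate at least $\theta_{\rm sh}$ if they are sound, and error rate at least $\theta_{\rm sh}/2$ if they always give a verdict.*

*For uniform $\pi$, we have $\theta_{\rm sh}>0$ for all $D,L\ge2$, and $\theta_{\rm sh}>0.95$ for $D=L=3$.*

**Proof** Repeat the proof of Thm. 8, using Lem. 18, the secure version of Thm. 15, and Lem. 19.

For uniform $\pi$, we have $\mathbb E K_{\rm sh}=Lq_L>L(1-1/D)\ge1$. Moreover, $K_{\rm sh}$ is at least the number of parents for which $F(1,\mathbf 0)\ne0$, and this number is binomial with parameters $L$ and $1-1/D$. For $D=L=3$ its generating function is $((1+2z)/3)^3$, which is less than $z$ at $z=0.05$. The extinction probability is therefore below $0.05$. ∎

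## Conclusions

For the original definition, with bounded domains, boundedly many parents, and independent identically distributed table entries, we have identified the best guarantee that an efficient algorithm can give over all networks, assuming NP ≠ RP. Depth-limited search approaches this guarantee in linear time. The networks on which that search fails supply the components of the matching lower bound.

Our hard networks are specially constructed, have variables with many children, and are very large, though of polynomial size. The results therefore leave room for better algorithms on random networks, such as Hopkins' own, or on networks of bounded total degree.

We have not found a formula for $\theta$ when $D>2$, and we do not claim that the bound $\theta_{\rm sh}$ is optimal for the later definitions. It also remains open whether random equations preserve $\Sigma_2^P$-hardness, and whether they leave single-variable causes hard under the modified definition.
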